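\documentclass[12pt,letterpaper]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\1{\mathbf{1}}
\def\im{\mathrm{i}}
\def\hW{\hat{W}}
\numberwithin{equation}{section}

\begin{document}

\title[Testing for heteroskedasticity]{Detecting heteroskedasticity in nonparametric regression under minimal smoothness using balanced contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test for heteroskedasticity in a regression model with $m$ covariates and a regression function of H\"older smoothness $s$. For $s>m/4$ we construct of the order of $n$ residuals that, under the null hypothesis, are close in total variation to an independent and identically distributed sample. Nothing is assumed about the error distribution or about the distribution of the covariates on the unit cube. The weighted empirical process of these residuals has a Brownian bridge limit and detects alternatives at the root-$n$ rate. Chown and M\"uller aimed at such a result for $s>3m/2$, under moment and density conditions, but their statistic turned out not to be distribution free. A second test, valid in the same generality, attains the semiparametric power bound without knowledge of $s$ or of the error density. These conclusions are impossible for $s\le m/4$. The tests also apply when responses are missing at random.
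\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A plot of absolute residuals is the usual first check on whether the scatter in a regression is constant. Such a plot is read as though constant scatter made the residuals independent and identically distributed (i.i.d.). In nonparametric regression it does not: the residuals inherit the error of the fitted function, which can be large when there are several covariates. We construct residuals for which this reading is justified.

The data are $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=r(X)+\sigma(X)e .
\end{equation}
The covariate vector $X$ has distribution $G$ on $[0,1]^m$, the error $e$ has distribution $F$ and is independent of $X$, and $\sigma$ is positive. The regression function $r$ has H\"older smoothness $s$. We test
\[
H_0:\ \sigma \text{ is constant a.e.\ }(G)
\qquad\text{against}\qquad
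H_a:\ \sigma \text{ is not}.
\]
The error is not standardised and need not have any moments. Under $H_0$ we may therefore take $\sigma\equiv1$.

Our starting point is the test of Chown and M\"uller (2018; preprint 2016). They choose a \emph{detection function} $\omega$, standardise the values $\omega(X_j)$, and use them as weights in the empirical process of local polynomial residuals. Their Theorem 1 states that the supremum of this process converges under $H_0$ to $\sup|B_0|$, with $B_0$ a standard Brownian bridge. It assumes $s>3m/2$, a covariate density bounded away from zero and infinity, a bounded and uniformly continuous error density, and an error moment of order above $4s/(2s-m)$. According to the subsequent correction, the limit is in fact not distribution free (Chown and M\"uller, 2019; see also Feng and Song, 2026). The difficulty is that estimating $r$ has a first order effect, which centring the weights does not remove.

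We keep the form of their statistic and change the residuals. Nearly all observations are arranged in disjoint blocks, each consisting of two sets $A$ and $B$ of a fixed size $q$. The residual of a block is essentially
\[
\Big|\sum_{j\in A}Y_j-\sum_{j\in B}Y_j\Big|.
\]
All coefficients are $\pm1$, so under $H_0$ the error part has the same law in every block, whatever $F$ is. This law is symmetric. A shift $b$ caused by $r$ therefore changes the law of the absolute value only by an amount of order $b^2$, once that law is smooth enough, and a small random perturbation provides the smoothness. Finally, a counting argument shows that for every configuration of the covariates the blocks can be chosen so that $b=o(n^{-1/4})$, provided $s>m/4$.

Let us compare this with other work. For a single covariate, distribution free root-$n$ tests are given by Dette and Hetzler (2009) and Koul and Song (2010), and Einmahl and Van Keilegom (2008) use differences of neighbouring responses to test independence of errors and covariate. For several covariates, the smoothing test of Zheng (2009) has a slower rate, and the root-$n$ test of Zhu, Fujikoshi and Naito (2001) relies on resampling. The most recent root-$n$ tests that we know of are those of Feng and Song (2026). They require $s>m$, a covariate density of smoothness above $m-1$ and more than four error moments, and their limits are not distribution free. Their null hypothesis is wider than ours, since it lets higher conditional moments vary with $X$.

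The number $m/4$ is known from variance \emph{estimation} under moment conditions. See Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) for fixed designs, and Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026) for random designs. Kotekal and Kundu (2025) obtain minimax testing rates on a univariate grid. The two 2026 articles on estimation are closest to our construction, since they also use local contrasts that cancel polynomials. Their coefficients depend on the design. This allows the variances of the contrasts to be equalised, but not their distributions.

In summary, we obtain the Brownian bridge limit for $s>m/4$, for every $G$, and uniformly over all $F$ (Theorem \ref{main}). It follows from a finite sample bound in total variation, which also justifies permutation tests with arbitrary data-driven weights. The test has root-$n$ power (Theorem \ref{power}). Blocking costs a constant factor in efficiency, and a second statistic shows that this loss can be avoided (Theorem \ref{efficient}). The condition $s>m/4$ cannot be weakened (Theorem \ref{sharp}).

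These results are stated in Section \ref{full}. Section \ref{mar} treats missing responses, Section \ref{aux} contains the proofs, and Section \ref{conrem} discusses limitations and an extension.

\section{Completely observed data}\label{full}

Write $s=d+\gamma$ with an integer $d\ge0$ and $\gamma\in(0,1]$. For a multi-index $i$ let $|i|=i_1+\dots+i_m$ and $x^i=x_1^{i_1}\cdots x_m^{i_m}$. The H\"older space $H^s$ consists of the $d$ times continuously differentiable functions on $[0,1]^m$ with finite norm
\[
\|r\|_s=\max_{|i|\le d}\sup_x|\partial^ir(x)|
+\max_{|i|=d}\sup_{x\ne y}\frac{|\partial^ir(x)-\partial^ir(y)|}{\|x-y\|^\gamma}.
\]
The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The function $r$ belongs to $H^s$, and the detection function satisfies $0<\Var\omega(X)<\infty$.
\end{assumption}

Put $W(x)=\{\omega(x)-E\omega(X)\}/\{\Var\omega(X)\}^{1/2}$ and $\X=(X_1,\dots,X_n)$. Let $p$ be the number of multi-indices with $1\le|i|\le d$, and let
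\[
\Lambda=\sum_{1\le|i|\le d}(s-|i|).
\]

Choose positive integers $q$ and $1/h$, and partition $[0,1]^m$ into cubes of side $h$. If $X_j$ lies in the cube with lower corner $x_0$, give it the label
\[
v_j=\big(\lfloor h^{-s}(X_j-x_0)^i\rfloor\big)_{1\le|i|\le d}\in\mathbb Z^p .
\]
A \emph{balanced block} is a pair $(A,B)$ of disjoint sets of $q$ indices each, all belonging to one cube, such that $\sum_{j\in A}v_j=\sum_{j\in B}v_j$. For $s\le1$ the last condition is empty. Using any fixed rule that looks only at $\X$, remove balanced blocks one after another until none is left. Call them $(A_k,B_k)$, $k=1,\dots,N$. Our residuals are
\[
R_k=\Big|\sum_{j\in A_k}Y_j-\sum_{j\in B_k}Y_j+\tau Z_k\Big|,\qquad k=1,\dots,N.
\]
Here $\tau\ge0$, and $Z,Z_1,Z_2,\dots$ are standard normal variables, independent of each other and of the data.

For a function $a$ let $\bar a_k$ be the average of $a(X_j)$ over $j\in A_k\cup B_k$. Centre and scale $\bar\omega_1,\dots,\bar\omega_N$ to obtain weights with $\sum_k\hW_k=0$ and $\sum_k\hW_k^2=N$. The test statistic is
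\[
T_n=\sup_{t\in\R}|S_n(t)|,\qquad S_n(t)=N^{-1/2}\sum_{k=1}^N\hW_k\1[R_k\le t],
\]
with $S_n=0$ if the standardisation is impossible. When $s>m/4$ we fix $q$ and $\kappa$, and choose $h$ and $\tau$, according to
\begin{equation}\label{tuning}
q>\frac{\Lambda}{4s-m},\qquad \frac1{4s}<\kappa<\frac1{m+\Lambda/q},\qquad
h=\frac1{\lceil n^\kappa\rceil},\qquad \tau=\frac1{\log n}.
\end{equation}

Let $D=e_1+\dots+e_q-e_{q+1}-\dots-e_{2q}$. Put $I_1=\int f'^2/f$ if $F$ has a locally absolutely continuous density $f$, and $I_1=\infty$ otherwise. The following theorem is our main result.

\begin{theorem}\label{main}
Let $H_0$ hold, with $G$ and $F$ arbitrary.

{\rm(a)} Let $s>0$. There is a constant $C=C(m,s,q)$ such that, for all $n$, $h$, $\tau$ and every value of $\X$,
\[
0\le n-2qN\le Ch^{-m-\Lambda/q},
\]
and the conditional law of $(R_1,\dots,R_N)$ given $\X$ is within total variation distance
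\[
\epsilon_n=C\|r\|_s^2\,n^{1/2}h^{2s}\min\{I_1,\tau^{-2}\}
\]
of the law of $N$ independent copies of $|D+\tau Z|$.

{\rm(b)} Let $s>m/4$ and use \eqref{tuning}. Then $2qN/n\to1$, the bound $\epsilon_n$ tends to zero at a polynomial rate, and for every $M<\infty$
\[
\sup_F\ \sup_{\|r\|_s\le M}\ \sup_{x\in\R}
\Big|P(T_n\le x)-P\Big(\sup_{0\le u\le1}|B_0(u)|\le x\Big)\Big|\to0 .
\]
The first supremum is over all distributions on the real line.
\end{theorem}

The test rejects if $T_n$ exceeds the upper $\alpha$-quantile $b_\alpha$ of the Kolmogorov distribution; for instance $b_{0.05}\approx1.358$.

\begin{remark}[{\sc block size and randomisation}]
A lower bound on the smoothness suffices for \eqref{tuning}. If $m\le3$ we can work with some $s\le1$ and $q=1$, so the blocks are pairs. If $m\le5$ and $s=2$, then $q=2$ is enough. For a fixed $F$ with $I_1<\infty$ no randomisation is needed: the limit in (b) and Theorem \ref{power} below hold with $\tau=0$, by the same proofs.
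\end{remark}

Part (a) concerns the whole vector of residuals, so it is not tied to $T_n$.

\begin{corollary}\label{perm}
Take any statistic computed from $\X$ and $(R_1,\dots,R_N)$. Let $\hat p$ be the fraction of the $N!$ permutations of the residuals that give a value at least as large as the observed one. Under $H_0$ we have $P(\hat p\le\alpha\mid\X)\le\alpha+\epsilon_n$.
\end{corollary}

Indeed, for i.i.d.\ residuals this probability is at most $\alpha$. In particular, $\omega$ may be fitted to the same residuals by any method, without sample splitting, provided it is refitted for each permutation.

We turn to power. Call $F$ \emph{regular} if it has a locally absolutely continuous density with $\int(1+y^2)f'(y)^2/f(y)\,dy<\infty$. The scores for location and scale are then $\ell_1=-f'/f$ and $\ell_2(y)=y\ell_1(y)-1$. We consider local alternatives
\begin{equation}\label{local}
\sigma_n=1+n^{-1/2}\Delta,\qquad \Delta\text{ bounded and measurable}.
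\end{equation}
Let $K$ be the distribution function of $|D|$.

\begin{theorem}\label{power}
Let $s>m/4$ and use \eqref{tuning}.

{\rm(a)} If $F$ is continuous, $\log\sigma\in L_2(G)$ and $E[W(X)\log\sigma(X)]\ne0$, then $T_n\to\infty$ in probability.

{\rm(b)} If $F$ is regular, then under \eqref{local} the statistic $T_n$ converges in distribution to
\[
\sup_{t>0}\big|B_0(K(t))-(2q)^{-1/2}E[W(X)\Delta(X)]\,tK'(t)\big|.
\]
The limiting power does not depend on $r$, and it exceeds $\alpha$ whenever $E[W(X)\Delta(X)]\neq0$.
\end{theorem}

The next result shows that the best possible local power can be reached under the same smoothness condition. For regular $F$ put
\[
\ell_*=\ell_2-c_*\ell_1,\qquad c_*=E[\ell_1(e)\ell_2(e)]/I_1,\qquad I_*=E[\ell_*^2(e)].
\]
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{efficient}
Let $\omega$ be bounded. There are randomised statistics $V_n$, whose definition involves only $m$ and $\omega$, with the following properties for every $G$ and every $s>m/4$.

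{\rm(a)} Under $H_0$, $V_n$ is asymptotically standard normal, uniformly over all $F$ and over $\|r\|_s\le M$, for every $M$.

{\rm(b)} If $F$ is regular, then under \eqref{local} the statistic $V_n$ is asymptotically normal with mean $I_*^{1/2}E[W(X)\Delta(X)]$ and variance one.

{\rm(c)} If $F$ is regular, tests whose level is asymptotically at most $\alpha$, uniformly as in {\rm(a)}, have power at most
\[
\Phi\big(\{I_*\Var\Delta(X)\}^{1/2}-z_\alpha\big)+o(1)
\]
under \eqref{local}. The test that rejects for $V_n>z_\alpha$ attains this bound if $\Delta$ is an increasing affine function of $\omega$.
\end{theorem}

For symmetric $f$ we have $\ell_*=\ell_2$, so nothing is lost by not knowing $r$. Our last result in this section shows that the smoothness condition is sharp. We write $E_{r,\sigma}$ for expectation in model \eqref{model}.

\begin{theorem}\label{sharp}
Let $G$ be uniform, $F$ standard normal and $\Delta\ge0$ in \eqref{local}. Let $\Psi_n$ be any tests, possibly randomised.

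{\rm(a)} If $s\le m/4$ and $\limsup_n\sup_{\|r\|_s\le M}E_{r,1}\Psi_n\le\alpha$ for every $M$, then
\[
\limsup_nE_{r,\sigma_n}\Psi_n\le\alpha\qquad\text{for every }r\in H^s.
\]

{\rm(b)} If $s<m/4$ and merely $\limsup_nE_{r,1}\Psi_n\le\alpha$ for each $r\in H^s$, then
\[
\inf_{r\in H^s}\liminf_nE_{r,\sigma_n}\Psi_n\le\alpha .
\]
\end{theorem}

Thus $s>m/4$ is necessary and sufficient for the existence of a test that keeps its level on all H\"older balls and has the local power property of Theorem \ref{power}(b).

\section{Responses missing at random}\label{mar}

Suppose that $Y$ is observed only if an indicator $\delta$ equals one, where $P(\delta=1\mid X,Y)=\pi(X)$ and $E\pi(X)>0$. Let $G_1$ be the law of $X$ given $\delta=1$. Compute the statistics from the $n_c=\sum_j\delta_j$ complete cases, with $n_c$ in place of $n$, and call them $T_{n,c}$ and $V_{n,c}$.

We argue as in the transfer principle of Koul, M\"uller and Schick (2012). The error $e$ is independent of $(X,\delta)$. Given the indicators, the complete cases are therefore a sample of size $n_c$ from model \eqref{model} with $G_1$ in place of $G$. The law of $n_c$ involves neither $F$ nor $r$, and $n_c\to\infty$ in probability. Averaging over the indicators proves the following result.

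\begin{theorem}\label{thmmar}
Let $s>m/4$ and let Assumption \ref{ass} hold with $G_1$ in place of $G$. Under $H_0$, the statistic $T_{n,c}$ converges in distribution to $\sup|B_0|$. If $\omega$ is bounded, $V_{n,c}$ is asymptotically standard normal. Both limits are uniform over all $F$ and over H\"older balls.
\end{theorem}

No condition on $G_1$ is needed, so $\pi$ may vanish on part of the cube.

\section{Technical details}\label{aux}

We begin with three lemmas. The first shows that few observations are left unmatched. It adapts the argument of Ruzsa (1993) for sets of integers in which a linear equation has no solution in distinct elements.

\begin{lemma}\label{count}
Let $v_1,\dots,v_\nu\in\mathbb Z^p$, not necessarily distinct. Suppose that the sums $v_{j_1}+\dots+v_{j_q}$, $1\le j_1,\dots,j_q\le\nu$, take at most $S$ values. If $\nu>2q^2S^{1/q}$, then
\[
v_{j_1}+\dots+v_{j_q}=v_{j_{q+1}}+\dots+v_{j_{2q}}
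\]
has a solution with $2q$ distinct indices.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Otherwise let $\Gamma(t)=\sum_j\exp(2\pi\im\,t^\top v_j)$ and $\mathcal E_l=\int_{[0,1]^p}|\Gamma|^{2l}$. The number of all solutions is $\mathcal E_q$, and the Cauchy--Schwarz inequality gives $\mathcal E_q\ge\nu^{2q}/S$.

Consider the solutions in which the indices in two given positions agree. If the positions are on opposite sides, there are $\nu\mathcal E_{q-1}$ of them. If they are on the same side, their number is
\[
\int_{[0,1]^p}\Gamma(2t)\,\Gamma(t)^{q-2}\,\overline{\Gamma(t)}^{\,q}\,dt\le\nu\mathcal E_{q-1}.
\]
If there is no solution with distinct indices, H\"older's inequality now yields
\[
\mathcal E_q\le\binom{2q}{2}\nu\mathcal E_{q-1}\le2q^2\nu\,\mathcal E_q^{1-1/q}.
\]
Then $\nu^2S^{-1/q}\le\mathcal E_q^{1/q}\le2q^2\nu$, contrary to the assumption.
\end{proof}

Let $\rho(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$ be the Hellinger distance. It bounds the total variation distance, and its square is subadditive over product measures. It does not increase under measurable maps or under addition of independent noise.

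\begin{lemma}\label{hell}
For every $F$ and $b\in\R$, the Hellinger distance between the laws of $|D+\tau Z+b|$ and $|D+\tau Z|$ is at most $b^2\min\{I_1,\tau^{-2}\}$.
\end{lemma}

\begin{proof}
We may assume that $J=\min\{I_1,2\tau^{-2}\}$ is finite. Then $e_1+\dots+e_q+\tau Z/\sqrt2$ has a density $g$, and $D+\tau Z$ has the even density $w_0(x)=\int g(x+y)g(y)\,dy$. Put $w_b=\{w_0(\cdot-b)+w_0(\cdot+b)\}/2$. By symmetry, the two laws in question are the images of $w_b$ and $w_0$ under the absolute value. It suffices to bound $\rho(w_b,w_0)$.

Let $g_\pm=g(\cdot\mp b/2)$, $u=g_+-g_-$ and $v=g_++g_-$. A density with Fisher information $J$ has squared Hellinger distance at most $Jb^2/4$ from its translate by $b$. One convolution factor of $g$ is such a density, so
\[
\int u^2/v\le2\rho^2(g_+,g_-)\le Jb^2/2 .
\]
Expanding the products gives
\[
2(w_0-w_b)(x)=\int u(x+y)u(y)\,dy,\qquad 2(w_0+w_b)(x)=\int v(x+y)v(y)\,dy .
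\]
By the Cauchy--Schwarz inequality,
\[
2\,\frac{(w_0-w_b)^2}{w_0+w_b}(x)\le\int\frac{u^2}{v}(x+y)\,\frac{u^2}{v}(y)\,dy .
\]
Integrating over $x$ we obtain
\[
\rho^2(w_b,w_0)\le\int\frac{(w_0-w_b)^2}{w_0+w_b}\le\frac{J^2b^4}{8}\le b^4\min\{I_1,\tau^{-2}\}^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{avg}
Suppose $h\to0$ and $2qN/n\to1$. For $a,c\in L_2(G)$,
\[
\frac1N\sum_k\bar a_k\bar c_k=E[a(X)c(X)]+o_p(1),\qquad \max_k\bar a_k^2=o_p(N).
\]
Consequently the weights are well defined with probability tending to one, $\max_k\hW_k^2=o_p(N)$, and $N^{-1}\sum_k\hW_k\bar a_k=E[W(X)a(X)]+o_p(1)$.
\end{lemma}

\begin{proof}
For continuous $a$ and $c$, the product $\bar a_k\bar c_k$ differs from the block average of $ac$ by $o(1)$, uniformly in $k$. Only $o(n)$ observations are unmatched, so the law of large numbers gives the first claim. It extends to $L_2(G)$ because continuous functions are dense and, for every $a\in L_2(G)$,
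\begin{equation}\label{jensen}
\frac1N\sum_k\bar a_k^2\le\frac1{2qN}\sum_{j=1}^na^2(X_j)=E[a^2(X)]+o_p(1).
\end{equation}
Finally, $\max_k\bar a_k^2\le\max_ja^2(X_j)=o_p(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) The coordinate $i$ of a sum of $q$ labels is an integer in $[0,qh^{|i|-s}]$. Such sums therefore take at most $(2q)^ph^{-\Lambda}$ values. By Lemma \ref{count}, at most $2q^2(2q)^{p/q}h^{-\Lambda/q}$ observations remain in each of the $h^{-m}$ cubes. This is the first assertion.

Each label coordinate is obtained by rounding down by less than one. A balanced block in the cube with corner $x_0$ thus satisfies
\[
\Big|\sum_{j\in A_k}(X_j-x_0)^i-\sum_{j\in B_k}(X_j-x_0)^i\Big|\le qh^s,\qquad |i|\le d,
\]
where the case $i=0$ holds because $|A_k|=|B_k|$. On the cube, $r$ differs from its Taylor polynomial of degree $d$ at $x_0$ by at most $C\|r\|_sh^s$. Hence
\begin{equation}\label{bias}
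b_k=\sum_{j\in A_k}r(X_j)-\sum_{j\in B_k}r(X_j)
\qquad\text{satisfies}\qquad |b_k|\le C\|r\|_sh^s .
\end{equation}
Under $H_0$ we have $R_k=|D_k+\tau Z_k+b_k|$ with $D_k=\sum_{A_k}e_j-\sum_{B_k}e_j$. The blocks are disjoint and determined by $\X$. Given $\X$, the $D_k$ are therefore independent copies of $D$. By Lemma \ref{hell}, the total variation distance is at most $(\sum_kb_k^4)^{1/2}\min\{I_1,\tau^{-2}\}\le\epsilon_n$.

(b) By \eqref{tuning}, $n-2qN=o(n)$ and $\epsilon_n\le CM^2n^{1/2-2s\kappa}(\log n)^2$, where the exponent is negative. Let $K_n$ be the distribution function of $|D+\tau Z|$, which is continuous. By (a) and $\sum_k\hW_k=0$, the process $S_n$ is within total variation distance $\epsilon_n$ of $\beta_n\circ K_n$, where
\[
\beta_n(u)=N^{-1/2}\sum_k\hW_k\{\1[U_k\le u]-u\}
\]
and the $U_k$ are i.i.d.\ uniform and independent of $\X$.

For constants with $\sum_kc_{nk}^2=1$ and $\max_k|c_{nk}|\to0$, the process $\sum_kc_{nk}\{\1[U_k\le u]-u\}$ converges weakly to $B_0$ in the uniform norm (Shorack and Wellner, 1986, Chapter 3; Koul, 2002, Section 2.2). Conditioning on $\X$ and using Lemma \ref{avg}, we see that $\beta_n$ does too. The law of $\sup_t|\beta_n(K_n(t))|=\sup_u|\beta_n(u)|$ involves neither $F$ nor $r$, and the limiting distribution function is continuous. This gives the uniform statement.
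\end{proof}

For the power calculations we use the following standard facts (van der Vaart, 1998, Chapters 6 and 7). If $F$ is regular, its location-scale family is differentiable in quadratic mean with scores $\ell_1$ and $\ell_2$. For bounded $a$ and $\Delta$, compare the model $Y=r(X)+n^{-1/2}a(X)+\{1+n^{-1/2}\Delta(X)\}e$ with $Y=r(X)+e$. Under the latter, the log-likelihood ratio equals
\begin{equation}\label{lan}
n^{-1/2}\sum_{j=1}^n\{a(X_j)\ell_1(e_j)+\Delta(X_j)\ell_2(e_j)\}
-\tfrac12E[\{a(X)\ell_1(e)+\Delta(X)\ell_2(e)\}^2]+o_p(1),
\end{equation}
and the two models are contiguous. By Le Cam's third lemma, a statistic that is asymptotically normal jointly with \eqref{lan} has its limit shifted, under the first model, by the asymptotic covariance.

\begin{proof}[Proof of Theorem \ref{power}]
Fix $t>0$ and write $P_k=P(R_k\le t\mid\X)$.

(a) Let $a=\log\sigma$ and $c=K(t/\sigma)$. Since $F$ is continuous,
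\[
P\Big(\Big|\sum_{j\le q}\sigma_je_j-\sum_{q<j\le 2q}\sigma_je_j+b+\tau Z\Big|\le t\Big)
\]
is a continuous function of $(\log\sigma_1,\dots,\log\sigma_{2q},b,\tau)$. It equals $K(t/\sigma_1)$ if all $\sigma_j$ agree and $b=\tau=0$.

By Lemma \ref{avg} and the right-hand side of \eqref{jensen}, the within-block variances of $a(X_j)$ have average $o_p(1)$. By Markov's inequality, outside an arbitrarily small fraction of blocks the values $a(X_j)$ lie in a fixed compact set and are nearly equal within each block. Together with \eqref{bias} and uniform continuity on compact sets, this gives $N^{-1}\sum_k(P_k-\bar c_k)^2=o_p(1)$. The conditional variance of $N^{-1/2}S_n(t)$ is at most $1/N$. Hence, by the Cauchy--Schwarz inequality and Lemma \ref{avg},
\[
N^{-1/2}S_n(t)=E\big[W(X)\{K(t/\sigma(X))-K(t)\}\big]+o_p(1).
\]
For a constant $\sigma>0$ we have $\int_0^\infty\{K(t/\sigma)-K(t)\}\,dt/t=-\log\sigma$, with an integrand of constant sign. By Fubini's theorem, the expectation above integrates against $dt/t$ to $-E[W(X)\log\sigma(X)]\ne0$. It is therefore nonzero for some $t$.

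(b) We first work under $H_0$. Since $K_n\to K$ uniformly, the proof of Theorem \ref{main} shows that $S_n$ converges weakly to $B_0\circ K$. Moreover,
\begin{equation}\label{linear}
S_n(t)=N^{-1/2}\sum_k\hW_k\{\1[|D_k|\le t]-K(t)\}+o_p(1).
\end{equation}
Indeed, the remainder has conditional mean $N^{-1/2}\sum_k\hW_k\{P_k-K_n(t)\}$, which is $O(\epsilon_n)$ by Lemma \ref{hell}. Its conditional variance is at most $\max_kP(\1[R_k\le t]\ne\1[|D_k|\le t]\mid\X)$, which tends to zero by \eqref{bias} and the continuity of $K$.

The expectation $E[\1[|D|\le t]\ell_2(e_j)]$ is the same for all $j\le2q$. By differentiability in quadratic mean, the sum of these $2q$ terms is the derivative of $K(t/\sigma)$ at $\sigma=1$, that is, $-tK'(t)$. Take $a=0$ in \eqref{lan}. The conditional covariance of the sums in \eqref{lan} and \eqref{linear} is then
\[
-tK'(t)\,(nN)^{-1/2}\sum_k\hW_k\bar\Delta_k
=-(2q)^{-1/2}E[W(X)\Delta(X)]\,tK'(t)+o_p(1).
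\]
Lindeberg's theorem, applied conditionally on $\X$, and the third lemma give the finite-dimensional limits under \eqref{local}. Asymptotic equicontinuity carries over by contiguity. This proves the convergence.

For the last claim write $-tK'(t)=\mu(K(t))$, where
\[
\mu(u)=E\Big[\1[K(|D|)\le u]\sum_{j\le2q}\ell_2(e_j)\Big].
\]
This function is nonzero, vanishes at $0$ and $1$, and is absolutely continuous with a square integrable derivative. By the Cameron--Martin formula, $\lambda\mapsto P(\sup|B_0+\lambda\mu|\le b_\alpha)$ is real analytic. It is even, is nonincreasing on $[0,\infty)$ by Anderson's inequality, and tends to zero. Hence it is strictly decreasing on $[0,\infty)$.
\end{proof}

The statistic $V_n$ combines three known ideas. Products of characteristic functions at frequencies summing to zero are invariant under shifts, as in bispectrum methods (see Bendory et al., 2018). Estimating the factors of a product from separate subsamples reduces the bias to second order (Newey and Robins, 2018). The score function is then estimated in the spirit of Bickel (1982).

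\begin{proof}[Proof of Theorem \ref{efficient}]
For $s>m$, a ball of $H^s$ lies in a ball of $H^m$, so we may assume $s\le m$. Fix an integer $L\ge2$. As long as $L$ is fixed, constants $C$ may depend on $m$ and $L$, and all estimates are uniform over $G$, $F$, $\omega$, $s\in[m/4+1/L,m]$ and $\|r\|_s\le L$.

\smallskip
\emph{Step 1: local weights.}
Let $\nu=\lceil\log n\rceil$ and use cubes of side $h_*=1/\lceil(n/\nu^2)^{1/m}\rceil$. List the indices in each cube in increasing order and cut the list into groups of size $\nu$, dropping the rest. In total $O(n/\nu)$ indices are dropped. Divide each group into folds $0,\dots,L$ by position modulo $L+1$.

For an index $j$ in a group and $0\le a\le L$, let $J$ be the union of $\{j\}$ and fold $a$ of that group. Let $\Pi$ be the orthogonal projection of $\R^J$ onto the vectors $(Q(X_{j'}))_{j'\in J}$, with $Q$ a polynomial of degree at most $m$. Call $j$ \emph{good} if $\Pi_{jj}\le\nu^{-3/4}$ for every $a$.

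Given the cube memberships, the covariates indexed by $J$ are i.i.d., and the trace of $\Pi$ is at most $\binom{2m}{m}$. So $\Pi_{jj}$ has conditional mean at most $C/\nu$. By Markov's inequality, the expected number of indices that are not good is $O(n\nu^{-1/4})$.

For good $j$ put $\lambda^a_{jj'}=\Pi_{jj'}/(1-\Pi_{jj})$, $j'\in J\setminus\{j\}$. For polynomials $Q$ as above and large $n$,
\begin{equation}\label{lambda}
\sum_{j'}\lambda^a_{jj'}Q(X_{j'})=Q(X_j),\qquad
\sum_{j'}(\lambda^a_{jj'})^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le2\nu^{-3/4}.
\end{equation}
From now on $j$ runs over the good indices. Centre and scale the values $\omega(X_j)$ to obtain weights with $\sum_jW_j^*=0$ and $\sum_jW_j^{*2}=n$. If this is impossible, set $W_j^*=0$.

\smallskip
\emph{Step 2: an expansion under $H_0$.}
A \emph{frequency vector} is a real vector $u=(u_0,\dots,u_l)$ with $l\ge1$ and $\sum_au_a=0$. Enumerate the rational ones as $u^1,u^2,\dots$, in such a way that $u^k$ has at most $k+1$ entries. Put $\eta=L^{-4}$, and let $u$ be one of the vectors $u^k$ or $(1+\eta)u^k$ with $k\le L$. With $\varphi$ the characteristic function of $e$, define
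\[
\theta(u)=\prod_a\varphi(u_a),\qquad
\psi_u(y)=\sum_a\{\exp(\im u_ay)-\varphi(u_a)\}\prod_{b\ne a}\varphi(u_b).
\]
From the data we compute $\hat\varphi_{ja}=\sum_{j'}\lambda^a_{jj'}\exp(\im u_aY_{j'})$ and
\[
\Theta_j(u)=\prod_a\hat\varphi_{ja}
+\sum_a\{\exp(\im u_aY_j)-\hat\varphi_{ja}\}\prod_{b\ne a}\hat\varphi_{jb}.
\]
We claim that the remainders $\varrho_j=\Theta_j(u)-\theta(u)-\psi_u(e_j)$ satisfy
\begin{equation}\label{rem}
\max_jE\big[|\varrho_j|^2\mid\X\big]\to0,\qquad
E\Big[\Big|n^{-1/2}\sum_jW_j^*\varrho_j\Big|^2\Bigm|\X\Big]\to0,
\end{equation}
uniformly in $\X$. In the rest of this step all moments are conditional on $\X$.

The frequencies sum to zero, so $\Theta_j(u)$ is unchanged if $r(X_j)$ is subtracted from all responses. After doing so, write $\exp(\im u_ae_j)=\varphi(u_a)+\xi_{ja}$ and $\hat\varphi_{ja}=\varphi(u_a)+\zeta_{ja}$. The variables $e_j,\zeta_{j0},\dots,\zeta_{jl}$ use disjoint sets of errors and are independent. Apply \eqref{lambda} to the Taylor polynomial at $X_j$ of $\exp(\im u_a\{r-r(X_j)\})$, a function of H\"older norm at most $C$. This gives
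\[
|E\zeta_{ja}|\le\beta:=C\nu^{1/2}h_*^s,\qquad E|\zeta_{ja}|^2\le C\nu^{-3/4}.
\]
Since $s\ge m/4+1/L$, we have $n^{1/2}\beta^2\to0$.

Multiply out $\Theta_j(u)$. The terms with a single $\zeta$ and no $\xi$ cancel. Thus $\varrho_j$ is a linear combination, with bounded coefficients that do not depend on $j$, of boundedly many terms of two kinds. Each term has second moment $O(\nu^{-3/4})$, which proves the first part of \eqref{rem}.

Terms of the first kind are $\xi_{ja}\zeta_{jb}$. Here $\zeta_{jb}-E\zeta_{jb}$ is a linear combination of the $\xi_{j'b}$, $j'\ne j$, with coefficients of modulus $|\lambda^b_{jj'}|$. Products $\xi_{ja}\xi_{j'b}$ that belong to different unordered pairs $\{j,j'\}$ are uncorrelated. Hence $n^{-1/2}\sum_jW_j^*\xi_{ja}\zeta_{jb}$ has second moment at most $C(\beta^2+\nu^{-3/4})$.

Terms of the second kind are products of at least two distinct $\zeta_{ja}$ and at most one $\xi_{jb}$. By independence, such a term has mean $O(\beta^2)$ and second moment $O(\nu^{-3/2})$. Its normalised weighted sum therefore has mean $O(n^{1/2}\beta^2)$. Different groups are independent, and within a group we use the Cauchy--Schwarz inequality. The variance of the sum is thus at most
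\[
Cn^{-1}\nu\sum_jW_j^{*2}\,\nu^{-3/2}\le C\nu^{-1/2}.
\]
This completes the proof of \eqref{rem}.

\smallskip
\emph{Step 3: the statistic, and proof of {\rm(a)}.}
Collect the real and imaginary parts of $\Theta_j(u^k)$, $\theta(u^k)$ and $\psi_{u^k}$, $k\le L$, in vectors $\Theta_j$, $\theta$ and $\psi$ of length $2L$. Define $\Theta_j^+$ and $\theta^+$ in the same way from the frequencies $(1+\eta)u^k$. Let $\hat\Sigma$ be the sample covariance matrix of the $\Theta_j$, and $\hat\mu$ the sample mean of $(\Theta_j^+-\Theta_j)/\eta$. By \eqref{rem} and the boundedness of $\psi_u$, these are uniformly consistent for
\[
\Sigma=E[\psi(e)\psi(e)^\top],\qquad \mu=(\theta^+-\theta)/\eta .
\]
Put $\hat c=(\hat\Sigma+L^{-1}\mathrm{Id})^{-1}\hat\mu$ and $g_L=\psi^\top(\Sigma+L^{-1}\mathrm{Id})^{-1}\mu$. Then $\sup|g_L|\le C_L$ for a constant $C_L$ that does not depend on $F$. By \eqref{rem} and $\sum_jW_j^*=0$,
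\begin{equation}\label{VnL}
\begin{split}
V_{n,L}&:=\frac{n^{-1/2}\sum_jW_j^*\hat c^\top\Theta_j+L^{-1/2}Z}{(\hat c^\top\hat\Sigma\hat c+L^{-1})^{1/2}}\\
&\phantom{:}=\frac{n^{-1/2}\sum_jW_j^*g_L(e_j)+L^{-1/2}Z}{\{Eg_L^2(e)+L^{-1}\}^{1/2}}+o_p(1).
\end{split}
\end{equation}
All estimates are uniform for each fixed $L$. We can therefore choose $L_n\to\infty$, depending only on $m$, so slowly that with $L=L_n$ the expansion \eqref{VnL} still holds uniformly, the expected fraction of indices that are not good still tends to zero, and $L_nC_{L_n}^2=o(n)$. Set $V_n=V_{n,L_n}$.

Any fixed $s\in(m/4,m]$ and $M$ are covered for large $n$. For fixed $G$, the boundedness of $\omega$ gives $\max_j|W_j^*-W(X_j)|=o_p(1)$. Given $\X$, and provided the weights are not all zero, the last fraction in \eqref{VnL} has mean zero and variance one. It is the sum of a normal variable and of independent terms bounded by $\max_j|W_j^*|\,C_{L_n}(L_n/n)^{1/2}=o_p(1)$. Lindeberg's theorem applies along every sequence of error distributions, which proves (a).

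\smallskip
\emph{Step 4: the span of the functions $\psi_u$.}
Let $F$ be regular. Let $\mathcal S$ be the closed span in $L_2(F)$ of the real and imaginary parts of all $\psi_{u^k}$. We show that $\mathcal S$ is the orthogonal complement of $\{1,\ell_1\}$.

Each $\psi_u$ has mean zero. Since $E[\ell_1(e)\exp(\im te)]=\im t\varphi(t)$ and $\sum_au_a=0$, it is also orthogonal to $\ell_1$. Conversely, let $g\in L_2(F)$ have mean zero and be orthogonal to $\mathcal S$. Put $\hat g(t)=E[g(e)\exp(\im te)]$. By continuity,
\[
\sum_a\hat g(u_a)\prod_{b\ne a}\varphi(u_b)=0
\]
for every frequency vector. Choose $t_0>0$ such that $\varphi\ne0$ on $[-t_0,t_0]$, and let $w=\hat g/\varphi$ on this interval. Taking $u=(t,-t/l,\dots,-t/l)$ gives
\begin{equation}\label{cauchy}
\hat g(t)=-l\,\varphi(t)\,w(-t/l),\qquad |t|\le lt_0,\quad l\ge1 .
\end{equation}
The case $l=1$ shows that $w$ is odd. Hence $w(t)=lw(t/l)$ for $|t|\le t_0$, and so $w(kt_0/l)=(k/l)w(t_0)$ for $1\le k\le l$. By continuity, $w(t)=\im ct$ for a constant $c$. Now \eqref{cauchy} yields $\hat g(t)=\im ct\varphi(t)$ for all real $t$. By uniqueness of Fourier transforms, $g=c\ell_1$.

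The projection of $\ell_2$ onto $\mathcal S$ is therefore $\ell_*$. We have $I_*>0$, since $\ell_*=0$ would make $(y-c_*)f(y)$ constant.

\smallskip
\emph{Step 5: proof of {\rm(b)}.}
We show that $g_L\to\ell_*$ in $L_2(F)$ as $L\to\infty$. Constants now depend on $F$ only. Let $f_\eta$ be the density of $(1+\eta)e$, and put $\ell_{2,\eta}=2\eta^{-1}\{(f_\eta/f)^{1/2}-1\}$ on $\{f>0\}$. Then
\[
f_\eta-f=\eta\,\ell_{2,\eta}f+(f_\eta^{1/2}-f^{1/2})^2 .
\]
By differentiability in quadratic mean, $\ell_{2,\eta}\to\ell_2$ in $L_2(F)$, and the last term has integral $O(\eta^2)$. In particular $E\ell_{2,\eta}(e)=O(\eta)$. So, uniformly in $t$,
\[
\varphi((1+\eta)t)-\varphi(t)=\eta E\big[\{\exp(\im te)-\varphi(t)\}\ell_{2,\eta}(e)\big]+O(\eta^2).
\]

Define $A_L:L_2(F)\to\R^{2L}$ by $A_Lg=E[\psi(e)g(e)]$. Its adjoint is $A_L^*v=v^\top\psi$, and $\Sigma=A_LA_L^*$. Each $\theta(u^k)$ is a product of at most $L+1$ factors in the unit disc. Expanding these products to first order gives $\mu=A_L\ell_{2,\eta}+O(L^{5/2}\eta)$ in Euclidean norm. The operator $A_L^*(A_LA_L^*+L^{-1}\mathrm{Id})^{-1}$ has norm at most $L^{1/2}$. Hence, in $L_2(F)$,
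\[
g_L=\mathcal P_L\ell_{2,\eta}+O(L^{-1}),\qquad
\mathcal P_L=A_L^*(A_LA_L^*+L^{-1}\mathrm{Id})^{-1}A_L .
\]
The operator $\mathcal P_L$ has norm at most one and vanishes on $\mathcal S^\perp$. It also satisfies
\[
\|A_L^*v-\mathcal P_LA_L^*v\|=L^{-1}\|A_L^*(A_LA_L^*+L^{-1}\mathrm{Id})^{-1}v\|\le L^{-1/2}\|v\|.
\]
A finite linear combination of the functions spanning $\mathcal S$ equals $A_L^*v$ for all large $L$, with $\|v\|$ fixed. Thus $\mathcal P_L$ converges strongly to the projection onto $\mathcal S$, and $g_L\to\ell_*$.

It now follows from \eqref{VnL} that, under $H_0$,
\[
V_n=(nI_*)^{-1/2}\sum_{j=1}^nW(X_j)\ell_*(e_j)+o_p(1),
\]
with the sum over all observations. Since $E[\ell_*(e)\ell_2(e)]=I_*$, the third lemma gives (b).

\smallskip
\emph{Step 6: proof of {\rm(c)}.}
For a polynomial $a$, the model $Y=r(X)+n^{-1/2}a(X)+\{1+n^{-1/2}E\Delta(X)\}e$ satisfies $H_0$, and its regression function stays in a H\"older ball. By \eqref{lan}, the log-likelihood ratio of \eqref{local} against this model is, under this model, asymptotically $N(-v/2,v)$ with
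\[
v=I_*\Var\Delta(X)+I_1E\big[\big(c_*\{\Delta(X)-E\Delta(X)\}-a(X)\big)^2\big].
\]
The Neyman--Pearson lemma bounds the power by $\Phi(v^{1/2}-z_\alpha)+o(1)$. Polynomials are dense in $L_2(G)$, so the second term of $v$ can be made arbitrarily small. This proves the bound. If $\Delta$ is an increasing affine function of $\omega$, then $E[W(X)\Delta(X)]=\{\Var\Delta(X)\}^{1/2}$, and the bound is attained by (b).
\end{proof}

The lower bound hides additional variance in a rapidly oscillating regression function with random signs. This device is familiar from Wang et al.\ (2008), Kotekal and Kundu (2025) and Aronow and Lopatto (2026).

\begin{proof}[Proof of Theorem \ref{sharp}]
Constants $C$ depend only on $\sup\Delta$. Fix $\eta\in(0,1)$. Choose an infinitely differentiable $\chi$ with compact support in $(0,1)^m$ such that $0\le\chi\le1$ and $\int_{[0,1]^m}(1-\chi^2)^2\le\eta^2$. Partition $[0,1]^m$ into $\nu=\lceil(n/\eta^2)^{1/m}\rceil^m$ equal cubes $Q$. Let $\chi_Q$ be $\chi$ rescaled to $Q$, and let $\Delta_Q$ be the average of $\Delta$ over $Q$. For independent random signs $\xi_Q$ put
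\[
g_\xi=n^{-1/4}\sum_Q\xi_Q(2\Delta_Q)^{1/2}\chi_Q .
\]
The supports are disjoint, so $\|g_\xi\|_s\le C_\eta n^{s/m-1/4}$, where $C_\eta$ does not depend on $n$ or $\xi$.

We compare the null models with regression functions $r+g_\xi$ to the alternative $(r,\sigma_n)$. Subtracting $r(X)$ from $Y$, we may take $r=0$. Let $P_\xi$ be the law of one observation under $(g_\xi,1)$, let $\bar P=E_\xi P_\xi$, and put $g=|g_\xi|$, which does not depend on $\xi$. For $x\in Q$ we have $dP_\xi/d\bar P=1+\xi_Q\tanh(g(x)y)$. Furthermore,
\[
t_Q=\int\1[x\in Q]\tanh^2(g(x)y)\,d\bar P\le Cn^{-1/2}/\nu .
\]
With $\xi'$ an independent copy of $\xi$, the likelihood ratio of $E_\xi P_\xi^n$ against $\bar P^n$ has second moment
\[
E\Big(1+\sum_Q\xi_Q\xi_Q't_Q\Big)^n\le\prod_Q\cosh(nt_Q)\le\exp(Cn/\nu)\le\exp(C\eta^2).
\]
The total variation distance between these two laws is thus at most $C\eta$.

Relative to the standard normal law, the square roots of the conditional densities of $Y$ under $\bar P$ and under $(0,\sigma_n)$ are
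\[
1+\tfrac14g^2(x)(y^2-1)+O(n^{-1})
\qquad\text{and}\qquad
1+\tfrac12n^{-1/2}\Delta(x)(y^2-1)+O(n^{-1}).
\]
The remainders are in $L_2(\Phi)$ and uniform in $x$. The squared Hellinger distance between the two $n$-fold products is therefore at most
\[
C\int\Big(\sum_Q\Delta_Q\chi_Q^2-\Delta\Big)^2dx+o(1)\le C\eta^2+o(1),
\]
because the cube averages of $\Delta$ converge to $\Delta$ in $L_2$.

Combine the two bounds and select the signs with the largest rejection probability. For every $r$ and all large $n$ we obtain a function $g_n$ with
\begin{equation}\label{hide}
\|g_n\|_s\le C_\eta n^{s/m-1/4},\qquad
E_{r+g_n,1}\Psi_n\ge E_{r,\sigma_n}\Psi_n-C\eta .
\end{equation}
If $s\le m/4$, then $r+g_n$ stays in a H\"older ball. Part (a) follows by letting $n\to\infty$ and then $\eta\to0$.

For (b), suppose there is an $\epsilon>0$ such that $\liminf_nE_{r,\sigma_n}\Psi_n>\alpha+3\epsilon$ for all $r\in H^s$. Choose $\eta$ with $C\eta\le\epsilon$, and start with $r_0=0$ and $n_0=1$. Since $s<m/4$, \eqref{hide} lets us choose $n_l>n_{l-1}$ and $r_l$ recursively so that
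\[
\|r_l-r_{l-1}\|_s\le2^{-l}\epsilon\,n_{l-1}^{-1/2},\qquad E_{r_l,1}\Psi_{n_l}\ge\alpha+2\epsilon .
\]
The $r_l$ converge in $H^s$ to a function $r$ with $n_l^{1/2}\sup|r-r_l|\le\epsilon$. Pinsker's inequality gives $E_{r,1}\Psi_{n_l}\ge\alpha+\epsilon$ for all $l$, which contradicts the assumption on the level.
\end{proof}

\section{Concluding remarks}\label{conrem}

In model \eqref{model}, distribution free testing at the root-$n$ rate, uniformly over H\"older balls, is possible exactly when $s>m/4$. Above this threshold, validity requires no condition on the errors or on the design, and full semiparametric efficiency can be achieved.

The two statistics have different merits. The statistic $T_n$ is explicit and comes with a finite sample guarantee, but for $m\ge4$ the block size in \eqref{tuning} can be large when $s$ is near $m/4$. The statistic $V_n$ is efficient and adapts to $s$, but it relies on a slowly growing sequence $L_n$ that we have not made explicit. Both use the independence of $e$ and $X$. We have not studied their behaviour in simulations.

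The block construction also benefits from structure in the design.

\begin{example}
Suppose the support of $G$ meets only $O(h^{-m_0})$ cubes of side $h$, where $0<m_0<m$. This is the case for a compact smooth submanifold of dimension $m_0$. Empty cubes contain no unmatched observations, so the proof of Theorem \ref{main} gives $n-2qN=O(h^{-m_0-\Lambda/q})$. Theorems \ref{main}(b) and \ref{power} then hold for $s>m_0/4$, with $m_0$ in place of $m$ in \eqref{tuning} and with $\Lambda$ unchanged. The support itself need not be known.
\end{example}

\end{document}
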